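\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inn}{^{\mathrm{in}}}
\newcommand{\out}{^{\mathrm{out}}}

\title{\textbf{When Is the Wasserstein Probability Flow\\ Estimate Unique?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} The Wasserstein Probability Flow method of Anderson and Keehan estimates a drifting distribution by penalised maximum likelihood. Their uniqueness theorem states that a subset-sum condition on the distances determines the final distribution. We show that this condition is insufficient, and replace the theorem by a complete classification of norms on $\R^m$: the estimate is unique for almost all data if and only if $m=1$ or the unit ball has no facet. On the line we give an explicit arithmetic condition with the best possible constant. For the $L_1$ and $L_\infty$ norms in dimension two or more, uniqueness fails on open sets of data, but almost surely at most two observations have undetermined probabilities. We also extend their theorem on the age of an observation to a sharp inequality that needs neither uniqueness nor a hypothesis on components.

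\section{Introduction}

When data come from a distribution that changes over time, a decision maker must choose how much weight to give to each past observation. Rolling windows and exponential smoothing base this choice on age, and weights can also be derived from a bound on the drift \cite{KAW}. Anderson and Keehan \cite{AK} let the observed values influence the weights. Their \emph{Wasserstein Probability Flow} (WPF) method fits one distribution per period, trading likelihood against the Wasserstein distance travelled. The last of these, the \emph{terminal distribution}, is used for forecasting or optimization. The objective is not strictly concave, so we need to know whether the data determine this distribution.

The uniqueness theorem \cite[Theorem~1]{AK} asserts that they do under the following \emph{path condition}: along any path through distinct observations, different subsets of the successive distances have different sums. For any norm, this condition holds for almost all data. It would follow that uniqueness is generic for every norm, including the $L_1$ norm, which performs best on the real data in \cite{AK}. We will see that the theorem fails for four integers on a line, and that whether uniqueness is generic depends on the shape of the unit ball.

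In discrete optimal transport, uniqueness is governed by cycles in a bipartite graph; see \cite[Chapter~3]{Ford}, and \cite[Section~4.3]{TDG} for conditions on the cost matrix. In the same spirit, Anderson and Keehan correctly remark that their whole flow is unique if the set of \emph{all} distances has unique subset sums. This approach will cover norms without facets. On the line, and for norms with a facet, it is not enough, because some cycles have zero cost throughout an open set of data. We must then decide whether such a cycle can be present at optimality and alter the terminal distribution.

A second result, \cite[Theorem~2]{AK}, concerns moving an observation to an earlier time. Assuming uniqueness, it says that the terminal probability of the observation cannot rise, provided that the observations it overtakes belong to other components of the optimal flow. The general theory of such comparisons in networks is due to Granot and Veinott \cite{GV}.

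Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We classify all norms (Theorem~\ref{thm:main}). If $m=1$ or the unit ball has no facet, then almost every data set has a unique terminal distribution for all penalties simultaneously. For every other norm, uniqueness fails on open sets, and a large random sample has a penalty at which it fails with probability exponentially close to one. On the line it suffices to exclude integer affine relations with coefficients of size at most $4$, and this constant is optimal (Theorem~\ref{thm:line}).
\item For a class of norms containing $L_1$ and $L_\infty$, we show that generically at most two observations have undetermined probabilities, and we give a sharp bound on the mass involved (Theorem~\ref{thm:two}).
\item We remove both hypotheses from the theorem on age, obtaining a sharp bound on the possible gain in probability (Theorem~\ref{thm:age}). The bound is zero in the case treated in \cite{AK}.
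\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:cycles} gives an exact cycle criterion for uniqueness, and the counterexample. Section~\ref{sec:unique} contains the uniqueness theorems, Section~\ref{sec:age} treats age, and Section~\ref{sec:disc} discusses the consequences.

\section{Model}\label{sec:model}

Let $(\Xi,d)$ be a Polish metric space and let $W$ be the first-order Wasserstein distance. A \emph{data set} is a sequence $\xi=(\xi_1,\ldots,\xi_T)$ in $\Xi$, whose terms are distinct unless we say otherwise. Write $[T]=\{1,\ldots,T\}$. For a penalty $\lambda>0$, the problem of \cite{AK} is
\begin{equation}\label{WPF}
\max_{\Prob_1,\ldots,\Prob_T}\quad \sum_{t=1}^T\log\Prob_t(\{\xi_t\})-\lambda\sum_{t=1}^{T-1}W(\Prob_t,\Prob_{t+1}),\tag{WPF}
\end{equation}
over Borel probability measures on $\Xi$, with $\log 0=-\infty$.

\subsection*{Network-Flow Reduction}

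Take a source $0$, a sink $T+1$, and an arc $(i,j)$ for all $0\le i<j\le T+1$ except $(0,T+1)$. An arc is \emph{internal} if $i,j\in[T]$. Its cost is then $d(i,j)=d(\xi_i,\xi_j)$, and the other arcs have cost zero. A \emph{flow} $y$ is a non-negative function on the arcs whose inflow and outflow agree at each $j\in[T]$. Their common value is the \emph{throughput} $y_j$, and the total leaving the source is the \emph{mass} $|y|$. Put
\[
\pi(y)=\sum_{j=1}^T\log y_j-\sum_{(i,j)}d(i,j)\,y(i,j).
\]
We call $y$ \emph{optimal} if it maximizes $\pi$ among flows of mass $\lambda$; such flows exist by compactness. This is the reduced network problem of \cite{AK} with all flows multiplied by $\lambda$. The next lemma is essentially \cite[Propositions~1 and~2]{AK}. We include a proof that also covers solutions not supported on the observations.

\begin{lemma}\label{lem:reduce}
The optimal terminal distributions of \eqref{WPF} are exactly the measures $\lambda^{-1}\sum_{i}y(i,T+1)\delta_{\xi_i}$ with $y$ an optimal flow. In a corresponding solution, $\Prob_t(\{\xi_t\})=y_t/\lambda$.
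\end{lemma}

\begin{proof}
Take distributions with finite objective value. Gluing optimal couplings \cite[Chapter~1 and Theorem~4.1]{Vil} gives random points $X_t\sim\Prob_t$ with $\mathbb{E}\,d(X_t,X_{t+1})=W(\Prob_t,\Prob_{t+1})$. Let $I=\{t:X_t=\xi_t\}$. Send mass $\lambda$ along the path through $I$, or through $\{1\}$ if $I$ is empty, and let $y$ be the expected flow. Then $y_t\ge\lambda\Prob_t(\{\xi_t\})$, and the triangle inequality gives
\[
\lambda^{-1}\sum_{(i,j)}d(i,j)y(i,j)+\mathbb{E}\bigl[d(\xi_{\max I},X_T);\,I\neq\emptyset\bigr]\le\sum_t W(\Prob_t,\Prob_{t+1}).
\]
So the objective is at most $\pi(y)-T\log\lambda$. Equality requires that $I\ne\emptyset$ and $X_T=\xi_{\max I}$ almost surely, in which case $\Prob_T$ and $\Prob_t(\{\xi_t\})$ have the stated form.

Conversely, decompose a flow of mass $\lambda$ into paths, and draw a path with probability proportional to its flow. Let $X_t$ be its latest observation with index at most $t$, or its first observation if there is none. The laws of the $X_t$ have objective at least $\pi(y)-T\log\lambda$ and the stated terminal distribution. The two bounds prove the lemma.
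\end{proof}

We call observation $a$ \emph{ambiguous} if $y(a,T+1)$ is not the same in all optimal flows. The terminal distribution is unique exactly when no observation is ambiguous.

\section{Optimality Conditions and Cycles}\label{sec:cycles}

We use node potentials in place of the path multiplier of \cite[Lemma~2]{AK}. Split each observation $j$ into vertices $j\inn$ and $j\out$, with \emph{levels} $h_j$ and $v_j$. The source is $0\out$, with level $v_0$, and the sink is $(T+1)\inn$, with level $h_{T+1}$. The levels \emph{certify} a flow $y$ if
\begin{align}
h_j-v_i&\le d(i,j)&&\text{on every arc, with equality if }y(i,j)>0,\label{eq:arc}\\
y_j(h_j-v_j)&=1&&\text{for every }j\in[T].\label{eq:width}
\end{align}
The \emph{range} is $r=v_0-h_{T+1}$. Unless stated otherwise we normalise $h_{T+1}=0$. The source and sink inequalities then say that the \emph{interval} $[v_j,h_j]$ of each observation lies in $[0,r]$.

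\begin{lemma}\label{lem:levels}
A flow of mass $\lambda$ is optimal if and only if some levels certify it, and these levels then certify every optimal flow. Moreover, for each $r>0$ there is a flow, of some mass, certified by levels of range $r$.
\end{lemma}

\begin{proof}
For any levels and any flow, conservation gives
\[
\pi(y)-r|y|=\sum_{j=1}^T\bigl(\log y_j-(h_j-v_j)y_j\bigr)-\sum_{(i,j)}\bigl(d(i,j)-h_j+v_i\bigr)y(i,j).
\]
A certified flow maximizes every term on the right. It is therefore optimal, and a flow of the same mass is optimal only if the same levels certify it. Conversely, \eqref{eq:arc} and \eqref{eq:width} are the Karush--Kuhn--Tucker conditions, the levels being multipliers for the inflow, outflow and mass constraints. They are necessary because the constraints are linear and an optimal flow has positive throughputs. For the last claim, apply these conditions to the maximization of $\pi(y)-r|y|$ over all flows. The maximum is attained since $\pi(y)\le T\log|y|$.
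\end{proof}

Fix levels certifying the optimal flows. An arc is \emph{tight} if \eqref{eq:arc} is an equality. The \emph{tight graph} $G$ is the undirected bipartite graph with an edge between $i\out$ and $j\inn$ for each tight arc $(i,j)$. We write $G^\circ$ for $G$ with the source and sink deleted. Paths and cycles are always simple. We will use the flow decomposition theorem \cite[Section~3.5]{AMO}: a circulation is a sum of cycle flows, each agreeing with it in sign on every arc that the cycle uses.

\begin{proposition}\label{prop:cycle}
Let $y$ be optimal. Observation $a$ is ambiguous if and only if $G$ has a cycle containing $(a,T+1)$ such that $y$ is positive on every second arc of the cycle. If $G$ has no cycle, then $y$ is the only optimal flow.
\end{proposition}

\begin{proof}
If $y'$ is optimal, then by Lemma~\ref{lem:levels} the difference $y'-y$ is supported on $G$ and sums to zero at every vertex. Decompose it into cycles. Signs alternate around each cycle, and $y>0$ wherever the sign is negative. If $y'(a,T+1)\ne y(a,T+1)$, one of the cycles contains $(a,T+1)$. Conversely, given a cycle as stated, subtract a small amount on the positive alternate arcs and add it on the others. The new flow has the same mass and is certified by the same levels.
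\end{proof}

A cycle of $G$ may contain both $j\inn$ and $j\out$, and so visit an observation twice. The proof of \cite[Theorem~1]{AK} uses cycles in the unsplit network. Such a cycle can change the throughputs, so its distance cost need not vanish. The next example shows that the statement itself is affected.

\begin{example}\label{ex:counter}
Take the observations $0,23,9,2$ on the line, in this order, and $\lambda=1/6$. The six distances $2,7,9,14,21,23$ are distinct, and a path uses at most three of them. One is the sum of two others only in the cases
\[
2+7=9,\qquad 7+14=21,\qquad 2+21=23,\qquad 9+14=23.
\]
In each case the three pairs form a triangle, so the path condition holds.

Let $r=15$, with intervals $[5,15]$, $[0,15]$, $[0,14]$, $[0,7]$. For every $t\in[1,6]$ these levels certify the following flow of mass $35/210=\lambda$:
\[
\begin{array}{c|ccccccccc}
\text{arc}&(0,1)&(0,2)&(1,3)&(1,4)&(2,3)&(3,4)&(2,5)&(3,5)&(4,5)\\\hline
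210\,y&21&14&t&21-t&15-t&9+t&t-1&6-t&30
\end{array}
\]
Thus the point $2$ has terminal probability $6/7$, and the remaining $1/7$ can be divided in any way between $23$ and $9$.\qed
\end{example}

For a path $R$ in $G^\circ$ starting at an out-vertex, let its \emph{signed length} $L(R)$ be the alternating sum of its distances, beginning with a plus sign. By tightness, $L(R)$ is the level of its last vertex minus that of its first.

Call a data set \emph{even} if it has the following property. Whenever a sum $\sum\pm d(i,j)$ over a set of internal arcs is zero, and each observation is an end of at most four of these arcs, each observation is an end of an even number of them.

\begin{lemma}\label{lem:even}
Suppose that the data set is even.
\begin{enumerate}[label=(\alph*)]
\item If $a\ne b$ and $v_a=v_b=0$, then $a\out$ and $b\out$ lie in different components of $G^\circ$.
\item Let a cycle of $G$ contain $(a,T+1)$ and $(b,T+1)$, with $a\ne b$. Then it contains the source. Deleting the source and sink leaves disjoint paths $R_a$ and $R_b$, which start at $a\out$ and $b\out$ and end at $a\inn$ and $b\inn$ in some order. Both observations have interval $[0,r]$, and $L(R_a)=L(R_b)=r$.
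\end{enumerate}
\end{lemma}

\begin{proof}
A path from $a\out$ to $b\out$ would have signed length zero. It has one arc at $a\out$ and either zero or two at $a\inn$, contrary to evenness. This proves (a), and shows that the cycle in (b) contains the source. The two remaining paths run from level $0$ to neighbours of the source, which have level $r$. Hence $L(R_a)-L(R_b)=0$. Evenness forces $a\inn$ and $b\inn$ each to meet exactly one arc of these paths, so they are the two final vertices.
\end{proof}

\section{Analysis of Uniqueness}\label{sec:unique}

In this section $\Xi=\R^m$ and $d$ is induced by a norm $\|\cdot\|$.

\subsection{Observations on a Line}

On the line, the two paths in Lemma~\ref{lem:even} can be drawn in a plane whose coordinates are position and level. A version of the classical uncrossing argument for transport plans then applies.

\begin{theorem}\label{thm:line}
Let $m=1$. Suppose that no nonzero integer vector $c$ satisfies
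\[
\sum_t c_t=0,\qquad \sum_t c_t\xi_t=0,\qquad \max_t|c_t|\le4.
\]
Then the terminal distribution is unique for every $\lambda>0$. The constant $4$ cannot be replaced by~$3$.
\end{theorem}

\begin{proof}
We may take $d(i,j)=|\xi_i-\xi_j|$. A sum $\sum\pm d(i,j)$ with at most four arcs at each observation expands as $\sum c_t\xi_t$, where $\sum c_t=0$, $|c_t|\le4$, and $c_t$ has the parity of the number of arcs at $t$. If the sum is zero, then $c=0$ by hypothesis. In particular the data set is even. Suppose that some observation is ambiguous, and take $a,b,R_a,R_b$ from Proposition~\ref{prop:cycle} and Lemma~\ref{lem:even}, labelled so that $\xi_a<\xi_b$.

First, no tight internal arc $(i,j)$ has $\xi_a$ strictly between $\xi_i$ and $\xi_j$. If $i<a$, this would give
\[
r-v_i\le d(i,a)<d(i,j)=h_j-v_i\le r-v_i.
\]
If $i>a$, then $j>a$, and it would give $h_j\le d(a,j)<d(i,j)=h_j-v_i\le h_j$. The same applies to $\xi_b$.

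Suppose that $R_a$ ends at $a\inn$. Its interior vertices then all lie on one side of $\xi_a$. Its first and last arcs both have a plus sign, so $\xi_a$ has coefficient $\pm2$ in $L(R_a)$. The path $R_b$ does not meet observation $a$. Thus $L(R_a)-L(R_b)=0$ is a forbidden relation.

Hence $R_a$ ends at $b\inn$ and $R_b$ at $a\inn$. Their interior vertices belong to neither $a$ nor $b$, and no arc jumps over $\xi_a$ or $\xi_b$, so both paths stay in $[\xi_a,\xi_b]$. Draw $i\out$ at $(\xi_i,v_i)$, draw $j\inn$ at $(\xi_j,h_j)$, and draw arcs as segments. In the rectangle $[\xi_a,\xi_b]\times[0,r]$, each path joins a different pair of opposite corners. Therefore an arc $(i,j)$ of $R_a$ and an arc $(k,l)$ of $R_b$ share a point $(z,\theta)$. Tightness gives
\[
\theta=v_i+|z-\xi_i|=h_j-|z-\xi_j|=v_k+|z-\xi_k|=h_l-|z-\xi_l|.
\]
Since $i<j$ and $k<l$, either $i<l$ or $k<j$. In the first case $(i,l)$ is an arc, and it is tight because $h_l-v_i=|z-\xi_i|+|z-\xi_l|\ge d(i,l)$. In the second case $(k,j)$ is tight for the same reason. Either arc joins $R_a$ to $R_b$ in $G^\circ$, contradicting Lemma~\ref{lem:even}(a).

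The example in the Appendix shows that $3$ is not enough.
\end{proof}

\subsection{Relations between Generic Distances}

Let $\Phi$ be the set of linear functionals $\varphi\le\|\cdot\|$ for which the convex cone $\{w:\varphi(w)=\|w\|\}$ has nonempty interior. These correspond to the \emph{facets} of the unit ball, that is, its faces of dimension $m-1$. Note that $\Phi=-\Phi$.

Call a data set \emph{regular} if the norm is differentiable at every $\xi_i-\xi_j$, $i\neq j$, with derivative $g_{ij}$, and if all integers $z_{ij}=z_{ji}$ with $\sum_{i<j}z_{ij}d(i,j)=0$ satisfy
\begin{align}
\sum_{j\ne i}z_{ij}g_{ij}&=0\quad\text{for every }i,\label{eq:stress}\\
g_{ij}&\in\Phi\quad\text{whenever }z_{ij}\ne0.\label{eq:facet}
\end{align}
Equation \eqref{eq:stress} is the equilibrium condition for a stress in the rigidity theory of normed spaces; see \cite{Dew}.

\begin{lemma}\label{lem:regular}
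Lebesgue-almost every data set is regular.
\end{lemma}

\begin{proof}
A Lipschitz function on a Euclidean space is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set \cite[Section~3.1]{EG}. There are countably many arrays $z$, so applying this to the norm and to $\xi\mapsto\sum_{i<j}z_{ij}\|\xi_i-\xi_j\|$ gives differentiability and \eqref{eq:stress}.

Now fix $z$ and a pair with $z_{ij}\ne0$, and fix all observations except $\xi_j$. Equation \eqref{eq:stress} at $i$ prescribes a single value $\varphi$ for $g_{ij}$. If the norm has derivative $\varphi$ at $w$, then $\varphi\le\|\cdot\|$ and $\varphi(w)=\|w\|$. For $\varphi\notin\Phi$, such $w$ lie in a convex set with empty interior, which is null. By Fubini's theorem, the data for which \eqref{eq:stress} holds and \eqref{eq:facet} fails form a null set.
\end{proof}

Every regular data set satisfies the path condition of \cite{AK}. Indeed, a nonzero relation among the distances on a path involves some observation exactly once, which \eqref{eq:stress} forbids since $g_{ij}\neq0$.

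\subsection{Which Norms Give a Unique Estimate?}

In two or more dimensions, the paths $R_a$ and $R_b$ have room to avoid each other. We now build two such paths using only directions in a single facet, where the norm is linear. Their signed lengths then remain equal under all small perturbations of the data.

\begin{proposition}\label{prop:gadget}
Suppose that $m\ge2$ and $\Phi\ne\emptyset$. There are an integer $n$, a nonempty open set $V$ of data sets of size $n$, and continuous functions $r:V\to(1,3)$ and $M:V\to(1,\infty)$ with the following property. If $\xi\in V$ and $|\lambda-M(\xi)|<1/4$, then levels of range $r(\xi)$ certify two flows of mass $\lambda$ that differ on an arc into the sink.
\end{proposition}

\begin{proof}
We first construct a configuration with repeated observations, and then perturb it.

\emph{Step 1: Sites.} Fix $\varphi\in\Phi$ and let $K$ be the interior of the cone $\{w:\varphi(w)=\|w\|\}$. Choose $e\in K$ with $\varphi(e)=1$, and $f\ne0$ with $\varphi(f)=0$ and $e\pm f\in K$. Write $\langle s,u\rangle=se+uf$. Choose $A>2$ with $(A-1)\|f\|\ge5$, and put $\alpha=\langle-1,-A\rangle$ and $\beta=-\alpha$. Let $\Gamma$ be the polygonal arc with successive vertices
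\[
\langle0,1-A\rangle,\ \ \langle\tfrac14,1-A\rangle,\ \ \langle\tfrac14,-1\rangle,\ \ \langle-\tfrac12,-1\rangle,\ \ \langle-\tfrac12,A+1\rangle,\ \ \langle0,A+1\rangle.
\]
The arcs $\Gamma$ and $-\Gamma$ are disjoint. The first three segments of $\Gamma$ have $1-A\le u\le-1$, where $-\Gamma$ has $s=\frac12$. The last two lie outside the region $s\ge-\frac14$, $u\le A-1$, which contains $-\Gamma$.

Choose $\eta\in(0,\frac14)$ with $3\eta<\operatorname{dist}(\Gamma,-\Gamma)$. Shorten $\Gamma$ so that it runs from $\langle\eta/2,1-A\rangle$ to $\langle-\eta/2,A+1\rangle$. Take an even number of closely spaced points along it, including both ends. Add $\eta e/4$ to the odd-numbered points and subtract it from the even-numbered points. Then move the points very slightly so that they are distinct and have rational $\varphi$-values. Call them $z_1,\ldots,z_{2k}$; each is within $\eta/3$ of $\Gamma$. The points $\pm z_l$ are the \emph{sites}. If the spacing is fine enough, the following hold.
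\begin{enumerate}[label=(S\arabic*)]
\item The vectors $z_1-\alpha$ and $\beta-z_{2k}$ lie in $K$, with $\varphi(z_1)<\eta$ and $\varphi(z_{2k})>-\eta$. For odd $l$ and adjacent $l'$, we have $z_l-z_{l'}\in K$ and $\varphi(z_l-z_{l'})<\eta$.
\item Every site $z_l$ is at distance more than $2\eta$ from every site $-z_{l'}$.
\item Every site $z$ has $|\varphi(z)|<1$, and satisfies $\varphi(z)>0$ or $\|z-\alpha\|>2$. In either case $\|z-\alpha\|>1$.
\end{enumerate}
For (S1), the three kinds of vector are close to $(1+\frac34\eta)e+f$, $(1+\frac34\eta)e-f$ and $\eta e/2$. Property (S2) follows from the choice of $\eta$. For (S3), a point of the shortened arcs with $u<-1$ has $s\ge\eta/2$, while one with $u\ge-1$ is at distance at least $5-\frac32$ from $\alpha$. Also $\|z-\alpha\|\ge1+\varphi(z)$.

\emph{Step 2: Observations and their order.} In this proof the levels are centred at zero: the source has level $1$ and the sink has level $-1$. Put observations $a$ at $\alpha$ and $b$ at $\beta$, each with interval $[-1,1]$. Set $\ell(\pm z_l)=\varphi(z_l)$. Choose $\varepsilon\in(0,\eta)$, smaller than all distances between sites, such that all the numbers $(1\pm\ell(z))/\varepsilon$ are integers.

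At each site $z=\pm z_l$ place a \emph{stack} of coincident observations, each with an interval of length $\varepsilon$.
\begin{itemize}
\item For even $l$ this is a \emph{supply} stack. Its intervals tile $[\ell(z),1]$, and its lowest member is its \emph{port}. Each member $i$ has time stamp $\tau_i=-v_i-\eta$.
\item For odd $l$ this is a \emph{demand} stack. Its intervals tile $[-1,\ell(z)]$, and its highest member is its port. Each member $i$ has time stamp $\tau_i=-h_i+\eta$.
\end{itemize}
Set $\tau_a=\tau_b=0$, and order all $n$ observations by increasing time stamp, breaking ties arbitrarily. Each stack is then ordered from top to bottom.

The \emph{positive route} runs from $a\out$ through the ports at $z_1,\ldots,z_{2k}$ to $b\inn$. It uses the in-vertices of demand ports and the out-vertices of supply ports. The \emph{negative route} runs in the same way from $b\out$ through $-z_1,\ldots,-z_{2k}$ to $a\inn$. By (S1), every step of a route joins an earlier out-vertex to a later in-vertex, and so is an arc. On the positive route the level of each vertex is $\varphi$ of its position, and each arc has displacement in $K$. On the negative route the same holds with $-\varphi$ and $-K$. Hence all route arcs are tight.

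\emph{Step 3: The inequalities.} Call an arc \emph{exceptional} if it is of one of these kinds:
\begin{itemize}
\item it joins two vertices of the same route;
\item it joins consecutive members of a stack;
\item it goes from the source to $a$, $b$ or the top of a supply stack;
\item it goes to the sink from $a$, $b$ or the bottom of a demand stack.
\end{itemize}
Arcs of the first kind, which include the arc between $a$ and $b$, satisfy $h_j-v_i\le d(i,j)$ because $|\varphi|\le\|\cdot\|$. The other exceptional arcs are tight. We claim that all remaining arcs satisfy the strict inequality. This is clear for source and sink arcs.

Let $i$ precede $j$, with both in stacks, at sites $z$ and $z'$ respectively.
\begin{itemize}
\item If the stacks have the same type, then $h_j-v_i=\tau_i-\tau_j+\varepsilon\le\varepsilon$. This is less than $d(i,j)$ if $z\ne z'$. If $z=z'$, it is negative unless $i$ and $j$ are consecutive.
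\item If $i$ is in a demand stack and $j$ in a supply stack, then $h_j-v_i=\tau_i-\tau_j-2\eta+2\varepsilon<0$.
\item If $i$ is in a supply stack and $j$ in a demand stack, then $h_j-v_i=\tau_i-\tau_j+2\eta\le2\eta$. For sites on different routes we apply (S2). For sites on the same route, $h_j-v_i\le\ell(z')-\ell(z)\le d(i,j)$, and the first inequality is strict unless $i$ and $j$ are both ports.
\end{itemize}

Next let $i$, at site $z$, precede $a$, so that $\tau_i\le0$. In a demand stack, $v_i\ge\eta-\varepsilon>0$, and so $1-v_i<1<d(i,a)$ by (S3). In a supply stack, $v_i\ge-\eta$, which suffices if $\|z-\alpha\|>2$. Otherwise $\varphi(z)>0$ and
\[
1-v_i\le1-\ell(z)\le1+\varphi(z)\le d(i,a).
\]
Equality requires $i$ to be a port on the negative route, and then the arc is exceptional.

Now let $j$, at site $z$, follow $a$, so that $\tau_j\ge0$. In a supply stack, $h_j\le\varepsilon-\eta<0$, and so $h_j+1<1<d(a,j)$. In a demand stack, $h_j\le\eta$, which suffices if $\|z-\alpha\|>2$. Otherwise $\varphi(z)>0$ and
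\[
h_j+1\le\ell(z)+1\le\varphi(z)+1\le d(a,j).
\]
Equality requires $j$ to be a port on the positive route. The map $z\mapsto-z$ exchanges $a$ with $b$ and preserves levels and time stamps, so the same reasoning covers the arcs at $b$. This proves the claim.

\emph{Step 4: Perturbation.} Let $\xi\in(\R^m)^n$ be close to the configuration just constructed, with the same order. Put
\[
r=\varphi(\xi_b-\xi_a),\qquad \psi(z)=\varphi\bigl(z-\tfrac12(\xi_a+\xi_b)\bigr).
\]
Give the source and sink the levels $r/2$ and $-r/2$. Give each vertex of the positive route the level $\psi$ of its position, and use $-\psi$ on the negative route. Then $a$ and $b$ have interval $[-r/2,r/2]$. A supply stack is to run from level $r/2$ down to the route level of its port, and a demand stack from the route level of its port down to $-r/2$.

Consider a stack with $N$ members, top level $H$, bottom level $B$, and total distance $D$ between consecutive members. Give all its intervals the length $\omega=(H-B+D)/N$, and position them so that arcs between consecutive members are tight. All levels are continuous in $\xi$ and reduce to those of Step~2. So the strict inequalities persist. The exceptional arcs satisfy their inequalities by construction, and the route arcs remain tight because $K$ is open.

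Send flow $1/\omega$ from the source along each supply stack to its port, and from each demand port along its stack to the sink. For $t_+,t_-\in[\frac18,\frac38]$, put $t_+$ and $t_-$ on the first arcs of the positive and negative routes. Determine the later route flows in turn, so that the two route arcs at each port carry its $1/\omega$ in total. Each route has an even number of ports, so its last arc carries $t_\pm+\Delta_\pm(\xi)$, where $\Delta_\pm$ is continuous and vanishes at the unperturbed configuration. Finally set
\begin{align*}
y(a,n+1)&=1/r-t_+,& y(0,b)&=1/r-t_+-\Delta_+,\\
y(b,n+1)&=1/r-t_-,& y(0,a)&=1/r-t_--\Delta_-.
\end{align*}
Before perturbation, every flow value specified is one of $1/\varepsilon$, $t_\pm$, $1/\varepsilon-t_\pm$ and $\frac12-t_\pm$, all at least $\frac18$. They therefore stay positive on a neighbourhood, uniformly in $t_\pm$, and there the levels certify the flow.

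The mass has the form $M(\xi)+\frac12-t_+-t_-$, where $M$ is continuous and exceeds $1$. If $|\lambda-M(\xi)|<\frac14$, a whole segment of pairs $(t_+,t_-)$ gives mass $\lambda$, and $y(a,n+1)$ varies along it. We take $V$ to consist of the data sets with distinct terms in a sufficiently small neighbourhood.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d$ be induced by a norm on $\R^m$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $m=1$ or that the unit ball has no facet. Then, for every $T$, almost every data set has a unique terminal distribution for all $\lambda>0$. If there is no facet, the whole optimal flow is unique.
\item Suppose that $m\ge2$ and that the unit ball has a facet. Then there is an $n$ such that, for all $T\ge n$ and $\lambda>0$, the terminal distribution is non-unique throughout a nonempty open set of data. Almost all of these data satisfy the path condition.
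\item For a norm as in (b), let $\xi_1,\xi_2,\ldots$ be independent, with densities that lie between two fixed positive constants on some cube. There is a $\kappa>0$ such that, for all large $T$, with probability at least $1-e^{-\kappa T}$ the terminal distribution is non-unique for all $\lambda$ in some nonempty open interval.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $m=1$, Theorem~\ref{thm:line} excludes only finitely many hyperplanes. Suppose that $\Phi=\emptyset$ and that the data set is regular. By \eqref{eq:facet}, the distances satisfy no nonzero integer relation. A cycle of $G$ must contain an internal arc, and by tightness the alternating sum of its costs is zero. So $G$ has no cycle, whatever the value of $\lambda$. Now apply Proposition~\ref{prop:cycle} and Lemma~\ref{lem:regular}.

For the other parts we use two consequences of \eqref{eq:arc} and \eqref{eq:width}. First, certification is preserved by translating the data, and by multiplying the data and levels by $\sigma>0$ while dividing the flow by $\sigma$. Second, suppose that two data sets have flows certified with the same range $r$, and are at distance at least $r$ from each other. Then the sum of the flows is certified for any interleaving of the data sets, because $h_j-v_i\le r$ on every new arc.

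(b) Take a data set in $V$ and append $T-n$ observations, each at distance more than $3$ from all the others. Give each the interval $[0,r]$ and its own path with flow $1/r$. Uniqueness fails whenever $|\lambda-M-(T-n)/r|<\frac14$. By continuity, one value of $\lambda$ works on an open set of data, and scaling gives any other value. The last claim holds because regular data satisfy the path condition.

(c) Choose disjoint balls with $B_1\times\cdots\times B_n\subseteq V$. Enclose them in a cube $Q_0$, parallel to the given cube, whose boundary is at distance more than $3$ from all of them. Divide the given cube into $\lceil T^{1/m}\rceil^m$ equal cells, each a scaled translate of $Q_0$. Call a cell \emph{good} if it contains exactly $n$ observations and these lie, in time order, in the copies of $B_1,\ldots,B_n$. For some constants $c_1,c_2>0$, each cell is good with probability at least
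\[
\binom Tn(c_1/T)^n(1-c_2/T)^{T},
\]
which exceeds a constant $c_3>0$ for large $T$. Thus the number $Z$ of good cells has mean at least $c_3T$.

Changing one observation changes $Z$ by at most $2$. For such a function of $T$ independent variables, the bounded differences inequality \cite{McD} gives $\Pr(Z\le\mathbb{E}Z-u)\le\exp(-u^2/(2T))$. Hence $\Pr(Z=0)\le\exp(-c_3^2T/2)$.

In a good cell with scale $\sigma$, Proposition~\ref{prop:gadget} supplies pairs of flows, for an open interval of masses, with a common range $\sigma r<3\sigma$. By Lemma~\ref{lem:levels}, the remaining observations have a flow certified with this range. They are at distance more than $3\sigma$ from the observations in the cell, so adding this fixed flow proves the claim.
\end{proof}

In particular, for $m\ge2$ the estimate is generically unique for the $L_p$ norm if and only if $1<p<\infty$.

\subsection{How Large Can the Ambiguity Be?}

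For the two polyhedral norms used in \cite{AK}, the failure of uniqueness is limited.

\begin{theorem}\label{thm:two}
Suppose that no three elements of $\Phi$ sum to zero, as is the case for $L_1$ and $L_\infty$ in every dimension. Then, for almost every data set and all $\lambda>0$, at most two observations are ambiguous. Any two optimal terminal distributions differ by a transfer, between these two observations, of probability at most $\min_t\Prob_t(\{\xi_t\})$.
\end{theorem}

\begin{proof}
For $L_1$, the set $\Phi$ consists of the sign vectors, and a sum of three has odd coordinates. For $L_\infty$, it consists of the signed coordinate vectors, and a sum of three has an odd coordinate sum. So both norms satisfy the hypothesis.

Let the data set be regular. By \eqref{eq:stress} and \eqref{eq:facet}, a vanishing sum $\sum\pm d(i,j)$ cannot have exactly one or three arcs at an observation. Hence the data set is even. By Proposition~\ref{prop:cycle} and Lemma~\ref{lem:even}, every ambiguous $a$ has interval $[0,r]$, and $a\out$ starts a path in $G^\circ$ of signed length $r$. Paths for different ambiguous observations lie in different components.

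Suppose that there are three such paths $R_1,R_2,R_3$, and regard their signed lengths as functions of $\xi$. Applying \eqref{eq:stress} to $L(R_1)-L(R_2)=0$ and $L(R_1)-L(R_3)=0$ shows that the three functions have the same gradient at the data. They are positively homogeneous of degree one and take the value $r>0$, so this gradient is nonzero. Some observation $j$ therefore occurs in all three paths. This is impossible, since the paths are vertex-disjoint and $j$ has only two vertices.

Finally, an ambiguous $a$ has $0\le y(a,T+1)\le y_a=1/r$. Every interval has length at most $r$, so $1/r=\min_t y_t$. Lemma~\ref{lem:reduce} gives the bound.
\end{proof}

\begin{example}
Both bounds in Theorem~\ref{thm:two} are sharp. In $\R^3$ with the $L_\infty$ norm, take $\lambda=9/40$ and the observations
\[
(8,5,0),\qquad(0,0,5),\qquad(10,5,9),\qquad(2,9,5).
\]
Let $r=10$, with intervals $[2,10]$, $[0,10]$, $[0,10]$, $[0,8]$. For $t\in[0,4]$ these certify the flow
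\[
\begin{array}{c|cccc}
\text{arcs}&(0,1),(4,5)&(0,3),(1,2),(2,5),(3,4)&(0,2),(2,3),(3,5)&(1,4)\\\hline
40\,y&5&t&4-t&5-t
\end{array}
\]
So probability $4/9=\min_j y_j/\lambda$ can be moved between observations $2$ and $3$.

The four tight internal distances are attained only in the first coordinate. The relation $d(1,2)+d(3,4)=d(2,3)+d(1,4)$ therefore holds for all nearby data. For those data take $r=d(2,3)$, $v_1=r-d(1,2)$ and $h_4=d(3,4)$, with the other levels at $0$ or $r$ as before. The tight arcs are unchanged. The throughputs, $\lambda$ and $y(1,2)$ determine the other flows continuously, so any compact range of $t$ in $(0,4)$ remains feasible on a neighbourhood. Thus the bound cannot be multiplied by a constant less than one.\qed
\end{example}

\section{Can an Observation Gain Probability by Becoming Older?}\label{sec:age}

We return to a general metric. Move observation $s$ to an earlier position $s'$, so that it overtakes the observations in $J=\{s',\ldots,s-1\}$, and keep the original labels. The effect on the network is to replace each arc $(k,s)$, $k\in J$, by $(s,k)$. Our proof uses the cycle method of \cite{GV}, as does the proof of \cite[Theorem~2]{AK}. The additional step is to bound the flow on cycles that use a deleted arc.

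\begin{theorem}\label{thm:age}
Let $y$ and $y'$ be optimal for the old and new orders, and put
\[
\delta=\min\Bigl\{\sum_{k\in J}y(k,s),\ \sum_{j=s+1}^Ty(s,j)\Bigr\}.
\]
There are optimal flows $\bar y$ and $\bar y'$ for the old and new orders such that
\[
y'(s,T+1)\le\bar y(s,T+1)+\delta\qquad\text{and}\qquad\bar y'(s,T+1)\le y(s,T+1)+\delta.
\]
In particular, if $s$ is unambiguous in either order, its terminal probability rises by at most $\delta/\lambda$.
\end{theorem}

\begin{proof}
We may assume that $y'(s,T+1)>y(s,T+1)$, since otherwise $\bar y=y$ and $\bar y'=y'$ will do. Take the split network with the arcs of both orders, and add an arc from $j\inn$ to $j\out$ carrying the throughput of each $j$. Decompose the circulation $y'-y$ into cycles. Those containing $(s,T+1)$ have total weight $y'(s,T+1)-y(s,T+1)$. Each of them leaves $s\out$ along that arc. It therefore uses no new arc $(s,k)$, $k\in J$, as such an arc can only be traversed forwards.

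Call one of these cycles \emph{bad} if it uses an arc $(k,s)$ with $k\in J$. It traverses this arc backwards, leaving $s\inn$. It cannot then also go from $s\inn$ to $s\out$, so it must enter $s\out$ backwards along an arc $(s,j)$ with $s<j\le T$. The total weight traversing any arc backwards is at most the value of $y$ on that arc. Hence the bad cycles have total weight at most $\delta$.

Let $w$ be the sum of the cycles containing $(s,T+1)$ that are not bad. It vanishes on all arcs that differ between the two orders, and lies between $0$ and $y'-y$ on every arc. So $\bar y=y+w$ and $\bar y'=y'-w$ are feasible for the old and new orders. On the split network, $\pi$ is a sum of concave functions of single arc flows, and therefore
\[
\pi(y+w)+\pi(y'-w)\ge\pi(y)+\pi(y').
\]
Both new flows must be optimal. Each of the differences $y'(s,T+1)-\bar y(s,T+1)$ and $\bar y'(s,T+1)-y(s,T+1)$ equals the total weight of the bad cycles.
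\end{proof}

The component hypothesis of \cite[Theorem~2]{AK} implies $\delta=0$. But $\delta$ also vanishes whenever no overtaken observation sends flow \emph{directly} to $s$, and whenever $s$ sends no flow to a later observation. The latter is automatic for $s=T$.

\begin{example}
The term $\delta$ is needed, and its coefficient is optimal. For $0<\theta<2$ take the observations $20-\theta,\,-\theta,\,0,\,8,\,3$ on the line, with $r=12-\theta$ and $\lambda=1/5+1/r$. The intervals
\[
[0,r],\qquad[7-\theta,r],\qquad[2,7],\qquad[0,10],\qquad[0,5]
\]
certify the flow that sends $1/r$ through observation $1$ alone, $1/10$ through $2,3,4,5$, and $1/10$ through $2,3,5$. Now move observation $4$ ahead of observation $3$, so that $\delta=1/10$, and change its interval to $[0,r]$. The levels then certify the flow sending $1/r$ through $1,4$ and $1/5$ through $2,3,5$. Neither tight graph has a cycle, so both optima are unique. The terminal flow of observation $4$ rises from $0$ to $1/(12-\theta)$, which tends to $\delta$ as $\theta\to2$.\qed
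\end{example}

\section{Discussion}\label{sec:disc}

The choice of norm decides whether the WPF method defines a single estimate. For data with a joint density, a norm without facets gives uniqueness almost surely, even when $\lambda$ is tuned on the same data. With $L_1$ or $L_\infty$ in two or more dimensions, jittering the observations need not restore uniqueness. Adding any positive multiple of the Euclidean norm does restore it almost surely, since the resulting norm is strictly convex.

The interval of penalties in Theorem~\ref{thm:main}(c) depends on the sample and may be short, so that result does not estimate the chance of non-uniqueness at a prescribed penalty. We have not tried to minimize the number $n$ in Theorem~\ref{thm:main}(b). We also do not know whether the bound of two ambiguous observations holds for norms with three facet functionals summing to zero.

\appendix
\section*{Appendix: Example Requiring the Coefficient Four}

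Take $r=101$ and the following observations on the line, with their intervals:
\[
\begin{array}{c|ccccccc}
j&1&2&3&4&5&6&7\\\hline
\xi_j&-1&136&0&100&60&135&95\\
{[v_j,h_j]}&[50,101]&[64,101]&[0,51]&[30,100]&[0,60]&[0,65]&[0,35]
\end{array}
\]
All the inequalities in \eqref{eq:arc} hold. The tight internal arcs are $(1,3)$, $(3,5)$, and the six arcs of the path
\[
3\out,\ 4\inn,\ 2\out,\ 6\inn,\ 4\out,\ 7\inn,\ 5\out.
\]
Define throughputs by \eqref{eq:width}. Put $y(0,1)=y(1,3)=y_1$, $y(0,2)=y_2$, $y(3,5)=y_5$, and
\begin{align*}
y(4,6)&=t,&y(2,6)&=y_6-t,&y(2,4)&=y_2-y_6+t,\\
y(4,7)&=y_4-t,&y(5,7)&=y_7-y_4+t,&y(3,4)&=y_4-y_2+y_6-t.
\end{align*}
Send the remaining outflow of observations $3,5,6,7$ to the sink. For $0<t<1/420$ all these flows are positive, and $y(5,8)=1/420-t$. So the terminal distribution is not unique at $\lambda=y_1+y_2$.

The displayed path has signed length zero, which is the relation
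\begin{equation}\label{eq:four}
-\xi_3+4\xi_4+\xi_5-2\xi_6-2\xi_7=0.
\end{equation}
Perturb the data within this hyperplane. Keep all levels that equal $0$ or $r$, and set $h_3=(r+d(1,3))/2$, $v_1=r-h_3$ and $h_5=d(3,5)$. Determine the levels along the displayed path by tightness, which is consistent by \eqref{eq:four}. The strict inequalities persist, and the same formulae give certified flows for an interval of $t$. Uniqueness therefore fails, at a suitable $\lambda$, throughout a relatively open subset of the hyperplane. At almost every point of this subset, the only integer relations are the multiples of \eqref{eq:four}, and no nonzero multiple has all its coefficients of size at most $3$. This completes the proof of Theorem~\ref{thm:line}.

\end{document}
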